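# The Exact Price of Hiding a Worker from Its Rivals in Budgeted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform that learns whom to recruit also reveals to each worker how good its rivals are. Existing private bandit algorithms protect one task outcome at a time, which does not hide a worker's quality. We protect a worker's entire record, including its cost, from an adaptive coalition of all other workers, under pure $\varepsilon$-differential privacy and a budget $B$ that is never exceeded. Let $\theta_1\ge\theta_2\ge\cdots$ be the unknown qualities per unit cost of the $N$ workers. We show that the price of this protection, per unit of budget, is
$$\Pi=\theta_1-\max_r\frac{\theta_1+\cdots+\theta_r}{r+1/(e^\varepsilon-1)} .$$
Whenever $\Pi$ is below an inverse polylogarithm, one algorithm has regret $(1+o(1))B\Pi+O(\sqrt{NB\log(NB)})$. Near every such instance, no policy can improve the leading constant, even under approximate privacy. We also determine, up to logarithms, the minimax regret against the $r$-th best worker. A second algorithm keeps its privacy term, $\tilde O(B/(\varepsilon r))$, when qualities change arbitrarily over time.

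**Index Terms**—Joint differential privacy, mobile crowdsensing, multi-armed bandit, worker recruitment

## 1 Introduction

A Mobile CrowdSensing (MCS) platform pays workers to collect data. It usually does not know a worker's Quality of Completing tasks (QoC) in advance, so recruitment is a Multi-Armed Bandit (MAB) problem with a budget. Unlike in most bandit applications, the arms are people, and they compete with each other.

Zhao et al. [1] pointed out the resulting threat: a worker can vary its own QoC, watch the platform react, and infer the QoC of a rival. They proposed two budget-feasible algorithms that are differentially private with respect to the rewards of one time slot.

That guarantee does not remove the threat. Consider two workers of equal cost and any policy with sublinear regret. If one worker delivers the constant quality $y$, its share of the budget tells it whether the other's mean is above or below $y$. To stop this inference, the unit of privacy must be the whole worker. We ask how well a platform can learn under that requirement.

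**A Toy Example.** Suppose that 100 workers in a large crowd are perfect, the rest are useless, and the platform even knows which are which. If it divides the budget among the good workers, the rivals of a good worker A see a share missing from their total. If it gives everything to one random good worker, A is exposed whenever no rival wins. Now add to this lottery a blank of weight $m=1/(e^\varepsilon-1)$, which means that nobody is recruited. Then A changes the probability of any outcome seen by its rivals by a factor of at most $(1+m)/m=e^\varepsilon$. For $\varepsilon=1$, the blank wastes about $0.6\%$ of the budget.

We prove that this loss is optimal to first order, and that it is attainable for general, unknown qualities. The difficulty is that learning leaks. Dropping a weak worker changes the timetable and the remaining budget, and both are visible to the rivals. Adding Laplace noise to the remaining budget would sometimes overspend it. Our contributions are as follows.

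1) We give a Worker-Private Elimination (WPE) algorithm for unknown qualities and private costs. Its regret against the best worker is $(1+o(1))B\Pi+O(\sqrt{NB\log(NB)})$ when $\Pi=o(\log^{-4}(NB))$ (Theorem 3.4 and Corollary 5.2).
2) We prove a lower bound with the same leading constant, in a small neighborhood of each such instance. It also applies to approximately private policies (Theorem 5.1).
3) We deduce that the minimax regret against the $r$-th best worker is $\tilde\Theta(\min\{B,\sqrt{NB/r}+B/(\varepsilon r)\})$ (Corollary 5.3).
4) We give a Worker-Private Ticket (WPT) algorithm for arbitrary QoC sequences. A worker now has a new secret in every slot, yet the privacy term remains $\tilde O(B/(\varepsilon r))$ (Theorem 4.3).

Section 2 defines the problem. Sections 3 and 4 present WPE and WPT, and Section 5 evaluates them against lower bounds. Sections 6, 7 and 8 contain related works, a discussion and the conclusion.

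## 2 Models and Problem

### 2.1 System Overview

A trusted platform has a budget $B\ge2$ and workers $\mathcal N=\{1,\dots,N\}$.

**Definition 2.1 (Recruitment Mode).** In each slot $t$, the platform chooses $a_t\in\mathcal N\cup\{0\}$, where $0$ means that it stays idle. If $a_t=i$, it notifies worker $i$ alone, pays $c_i\in[c_\diamond,1]$, and receives and observes the QoC $X_{i,t}\in[0,1]$. The platform knows the costs, and $c_\diamond>0$ is public.

**Definition 2.2 (Record and Instance).** The *record* of worker $i$ is $D_i=(c_i,X_{i,1},X_{i,2},\dots)$. In a *stochastic instance*, all QoCs are independent, and those of worker $i$ have a common unknown distribution with mean $q_i$. The *density* of worker $i$ is $\theta_i=q_i/c_i$. In the analysis, we number the workers so that $\theta_1\ge\cdots\ge\theta_N$, and we put $\Delta_i=\theta_1-\theta_i$.

### 2.2 Worker-Private Multi-Armed Bandit Model

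Let $z_i$ be the number of times that worker $i$ is recruited.

**Definition 2.3 (Budget-Feasible Policy).** A policy is *budget-feasible* if $\sum_ic_iz_i\le B$ with probability one, for all records.

**Definition 2.4 (Worker-Level Privacy).** Fix a target $i$ and call all other workers its *rivals*. Their *view* is the sequence $(a_t)$ with every occurrence of $i$ replaced by $0$. A *coalition strategy* fixes the rivals' costs and sets their QoCs in slot $t$ as a function of the view up to slot $t$. A policy is *$(\varepsilon,\delta)$-worker-private* if, for every $i$, every strategy, all records $D_i,D_i'$ and every set $\mathcal S$ of views,
$$\mathbb P\{\text{view}\in\mathcal S\mid D_i\}\le e^\varepsilon\,\mathbb P\{\text{view}\in\mathcal S\mid D_i'\}+\delta .$$
When $\delta=0$, we call it *$\varepsilon$-worker-private*.

This is joint differential privacy [2], with the arms as the protected parties. By averaging, it also covers random records and randomized strategies.

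**Remark:** The schedule cannot be published. Place $r$ perfect workers at random among $N-r$ useless ones, all of unit cost. If one perfect worker is made useless, its expected share of the budget is at most $1/(N-r+1)$. So a policy whose whole schedule is $\varepsilon$-private earns at most $e^\varepsilon rB/(N-r+1)$, which is negligible for $r\ll N$.

### 2.3 Problem Formalization

The expected reward on a stochastic instance is $\mathrm{Rew}=\sum_iq_i\mathbb E[z_i]$. We minimize the regret $\mathrm{Reg}=B\theta_1-\mathrm{Rew}$ over budget-feasible, worker-private policies.

For $\mu>0$ and a finite family $y$ of nonnegative numbers, define
$$V^\mu(y)=\max_A\frac{\sum_{i\in A}y_i}{|A|+\mu}.$$
Write $V=V^\mu(y)$. Every $A$ satisfies $\sum_{i\in A}(y_i-V)\le\mu V$, with equality exactly at the maximizers. Hence $\{i:y_i\ge V\}$ is a maximizer, and
$$\sum\nolimits_i(y_i-V)^+=\mu V. \tag{1}$$

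**Definition 2.5 (Price of Privacy).** Let $m=1/(e^\varepsilon-1)$ and $V_*=V^m(\theta)$. Define
$$\Pi_r=\frac{\sum_{i\le r}\Delta_i+m\theta_1}{r+m},\qquad \Pi=\min_r\Pi_r=\theta_1-V_* .$$
The workers with $\theta_i\ge V_*$ are the *contenders*, and $r_*$ is their number.

By Eq. 1, we have $\Pi=\Pi_{r_*}$ and $r_*\Pi\ge mV_*$. Table 1 lists the main notations. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**TABLE 1: Major notations**

| Variable | Description |
|---|---|
| $\theta_i,\ \Delta_i$ | density of worker $i$, and its gap to the best density |
| $m$ | the blank weight $1/(e^\varepsilon-1)$ |
| $V_*,\ \Pi,\ r_*$ | private value, price of privacy, number of contenders |
| $\eta,\ s$ | accuracy parameter and sampling rate of WPE |
| $\Lambda$ | $\lceil\ln(4NB)\rceil$ |

## 3 The WPE Bandit Algorithm

WPE samples workers, eliminates weak ones in phases [8], and awards the remaining budget by a lottery. Fictitious participants, called *phantoms*, conceal the path of any one real worker through this process.

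### 3.1 The Phantom Mechanism

Fix $0<\eta\le1/4$ and $0<s\le\eta\min\{1,\varepsilon\}$. Set
$$p=\frac{e^\eta sm}{1-s},\qquad \mu=\frac p{1-p}. \tag{2}$$
Since $m\le1/\varepsilon$, we have $p\le2\eta\le1/2$ and $sm\le\mu\le(1+O(\eta))sm$.

Each worker joins a secret sample $S$ independently with probability $s$. There are $H+1$ stages: $H$ phases, followed by the lottery. For each stage $\ell$, we independently draw $G_\ell$ with $\mathbb P\{G_\ell=g\}=(1-p)p^g$ for $g\ge0$, so that $\mathbb E[G_\ell]=\mu$. We then create $G_\ell$ phantoms that take part in stages $1,\dots,\ell$. A phantom is assigned slots and money like a worker, and both go unused.

### 3.2 The Budget-Feasible Elimination Policy

Let $b_\ell=4^\ell\Lambda$ and $h_\ell=2^{-\ell}/c_\diamond$. Let $H$ be the largest integer with $b_H\le\eta B/(4sN)$. If $H<1$, WPE recruits nobody.

In phase $\ell$, every participant gets the same allowance $b_\ell$ and a block of $\lceil b_\ell/c_\diamond\rceil$ slots. Thus neither the timetable nor the accounting depends on a participant's cost.

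Each phase ends with a price, and workers whose estimates are well below it are dropped. The price is selected by the following standard tool.

**Lemma 3.1 (AboveThreshold [3, Theorem 3.23]).** *Let $d_1,d_2,\dots$ be queries that each change by at most 1 when a worker is added or removed. Given $T$ and $\alpha>0$, draw independent $\zeta\sim\mathrm{Lap}(2/\alpha)$ and $\zeta_j\sim\mathrm{Lap}(4/\alpha)$. Report the first $j$ with $d_j+\zeta_j\ge T+\zeta$, or report that there is none. Then adding or removing a worker changes the probability of each report by a factor of at most $e^\alpha$.*

For $\lambda>0$, let $d(y,\lambda)$ be the least number of entries that must be deleted from $y$ to make $V^\mu<\lambda$. Adding an entry raises $d$ by 0 or 1. Querying such deletion counts is the idea of the shifted inverse mechanism [7]. Finally, put $K=\lceil16H\Lambda/\eta\rceil$.

### 3.3 The Detailed WPE Algorithm

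**Algorithm 1: The WPE Algorithm**

1. Draw $S$ and $G_1,\dots,G_{H+1}$. If $|S|+\sum_\ell G_\ell>3sN$, abort. Otherwise set $A_1=S$.
2. For $\ell=1,\dots,H$:
   - (a) Assign consecutive blocks, in uniformly random order, to $A_\ell$ and the phantoms present. Deduct $b_\ell$ from the budget for each block.
   - (b) Recruit each $i\in A_\ell$ in the first $\lfloor b_\ell/c_i\rfloor$ slots of its block. Let $\hat\theta_i$ be its average QoC there, divided by $c_i$.
   - (c) Run AboveThreshold with $\alpha=\eta/H$ and $T=(2(H-\ell)+1)K+1$ on the queries $d((\hat\theta_i)_{i\in A_\ell},\lambda)$, for $\lambda=2^\ell h_\ell,(2^\ell-1)h_\ell,\dots,h_\ell$. Let $\lambda_\ell$ be the reported value, or 0 if there is none.
   - (d) Set $A_{\ell+1}=\{i\in A_\ell:\hat\theta_i\ge\lambda_\ell-2h_\ell\}$.
3. Draw a winner uniformly from $A_{H+1}$ and the $G_{H+1}$ remaining phantoms, if there is any participant. If the winner is real, recruit it for as long as the remaining budget allows.

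The count $d$ is found by deleting the largest entries first, so WPE runs in time polynomial in $N$ and $B$.

### 3.4 Performance Analysis

**Theorem 3.2.** *WPE is budget-feasible and $\varepsilon$-worker-private.*

*Proof:* Unless WPE aborts, it has at most $3sN$ participants. Each is allowed at most $\frac43b_H\le\eta B/(3sN)$ during the phases, and the winner receives only what remains. This proves feasibility.

Fix a target $i$ and a coalition strategy. Call a participant *anonymous* if it is $i$ or a phantom. Run the algorithm without the abort test, and let $\omega$ list:

- the sampled rivals;
- the pattern of each phase, that is, which block belongs to which rival and which blocks are anonymous;
- the prices;
- the number of anonymous participants in the lottery, and the winner if it is a rival.

The rivals' view of the real algorithm, including an abort, is a function of $\omega$. Also, $\omega$ determines the rivals' QoCs and estimates, and the number $g_\ell$ of anonymous participants whose last stage is $\ell$.

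Let $P_0$ and $P_1$ be the laws of $\omega$ given $i\notin S$ and given $i\in S$. The law $P_0$ does not depend on $D_i$, and
$$P_0(\omega)=\mathbb P\{G=g\}\cdot Q(\omega)\cdot\prod\nolimits_{\ell=1}^H\pi_\ell .$$
Here $\pi_\ell$ is the probability of the price $\lambda_\ell$ given the rivals' estimates. The factor $Q(\omega)$ collects the probability of the rivals' sampling, and those of the patterns and the lottery outcome given the participant counts.

Under $P_1$, generate each order by first drawing the pattern and then using an independent uniform variable to decide which anonymous block belongs to $i$. Condition on these variables. Now $\omega$ and $D_i$ determine the estimates of $i$, and hence its last stage $\ell_0$.

The run can produce $\omega$ only if $G$ equals $g$ with coordinate $\ell_0$ lowered by one. That event has probability at most $\mathbb P\{G=g\}/p$. The factor $Q(\omega)$ is unchanged, and by Lemma 3.1 each $\pi_\ell$ grows by a factor of at most $e^{\eta/H}$. Thus $P_1\le(e^\eta/p)P_0$.

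By Eq. 2, the law $P=(1-s)P_0+sP_1$ therefore satisfies, for every record $D_i$,
$$(1-s)P_0\le P\le(1-s)(1+1/m)P_0=e^\varepsilon(1-s)P_0 .$$
Comparing two records proves the theorem. ∎

For the regret analysis, let $V_j(y)$ be the smallest value of $V^\mu$ obtainable by deleting at most $2Kj$ entries of $y$. We use four properties.

- $V_j$ is 1-Lipschitz in the maximum norm.
- $V_j$ does not decrease when entries are added, and does not increase with $j$.
- $V_j(y)$ is unchanged if entries smaller than $V_j(y)$ are dropped. This follows from the form of the maximizer in Section 2.3.
- $d(y,\lambda)\le2Kj$ if and only if $V_j(y)<\lambda$.

Put $v_j=V_j((\theta_i)_{i\in S})$. Call a run *accurate* if every estimate in each phase $\ell$ is within $h_\ell$ of the true density, and every Laplace variable has magnitude at most $K/2$.

**Lemma 3.3.** *In an accurate run, for $0\le\ell\le H$,*
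$$\{i\in S:\theta_i\ge v_{H-\ell}\}\subseteq A_{\ell+1}\subseteq\{i\in S:\theta_i\ge v_H-5h_\ell\}. \tag{3}$$
*Moreover, $\sum_{i\in A_{H+1}}\theta_i/(|A_{H+1}|+\mu)\ge v_H-5h_H$.*

*Proof:* Eq. 3 holds for $\ell=0$ because $v_H\le h_0$. Let $\ell\ge1$ and $j=H-\ell$, and assume Eq. 3 for $\ell-1$.

A query that is reported has $d\ge T-K=2Kj+1$. A query that is passed has $d<T+K$, so $d\le2K(j+1)$. Hence
$$V_{j+1}(\hat\theta)-h_\ell\le\lambda_\ell\le V_j(\hat\theta).$$
By induction, $A_\ell$ contains every sampled worker of density at least $v_{j+1}$. So the true densities on $A_\ell$ have $V_{j+1}=v_{j+1}$ and $V_j\le v_j$. The Lipschitz property gives
$$v_{j+1}-2h_\ell\le\lambda_\ell\le v_j+h_\ell .$$
A sampled worker with $\theta_i\ge v_j$ lies in $A_\ell$ and has $\hat\theta_i\ge\lambda_\ell-2h_\ell$, so it survives. Every survivor has $\theta_i\ge\lambda_\ell-3h_\ell\ge v_H-5h_\ell$. This proves Eq. 3.

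Finally, let $\lambda=v_H-5h_H\le v_0$. By Eq. 3 with $\ell=H$, and by Eq. 1,
$$\sum\nolimits_{i\in A_{H+1}}(\theta_i-\lambda)\ge\sum\nolimits_{i\in S}(\theta_i-v_0)^+=\mu v_0\ge\mu\lambda .$$
Rearranging gives the last claim. ∎

**Theorem 3.4.** *Let $\Gamma=c_\diamond^{-1}\sqrt{sNB\Lambda/\eta}$. On every stochastic instance, and simultaneously for every $r\le N$ with $sr\ge34\Lambda^3/\eta^2$, WPE satisfies*
$$\mathrm{Reg}\le(1+O(\eta))\,B\Pi_r+O(\Gamma), \tag{4}$$
$$B\theta_r-\mathrm{Rew}\le(1+O(\eta))\,B\theta_1m/r+O(\Gamma). \tag{5}$$

*Proof:* If $H<1$, then $\Gamma=\Omega(B/c_\diamond)$ and both bounds are trivial. Otherwise $sN\ge1$ gives $4^H\le B/16$ and $H\le\Lambda$. Hence $2KH\le34\Lambda^3/\eta\le\eta sr$.

We may generate each worker's QoCs from its own i.i.d. list. Consider again the run without the abort test. The sets $A_\ell$ then depend only on $S$, these lists and the Laplace variables, so they are independent of $G$.

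*Step 1: a good event.* Let $\mathcal G$ be the event that the run is accurate, $|S|\le2sN$, and $|S\cap\{1,\dots,r\}|\ge(1-\eta)sr$.

Each estimate in phase $\ell$ uses at least $b_\ell$ tasks. By Hoeffding's inequality, some estimate is inaccurate with probability at most $2NHe^{-2\Lambda}$. There are at most $\sqrt B$ Laplace variables, and each exceeds $K/2$ in magnitude with probability at most $e^{-2\Lambda}$. Chernoff's bounds give failure probabilities $e^{-sN/3}$ and $e^{-\eta^2sr/2}$ for the two conditions on $S$. Thus $\mathbb P\{\mathcal G\}\ge1-4/B$.

Since $p\le1/2$, we have $\mathbb E[(3/2)^{G_\ell}]\le2$, and so
$$\mathbb P\Big\{\sum\nolimits_\ell G_\ell>sN\Big\}\le2^{H+1}(2/3)^{sN}\le1/B .$$
On $\mathcal G$, an abort requires $\sum_\ell G_\ell>sN$.

*Step 2: the reward on $\mathcal G$.* Let $U$ and $U'$ be the total allowances of real workers and of phantoms during the phases. On $\mathcal G$ we have $U\le B$. Also,
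$$\mathbb E[U']=\mu\sum\nolimits_{\ell=1}^H(H+2-\ell)b_\ell\le4\mu b_H=O(\eta Bm/N).$$
Let $\theta_{\rm win}$ be the winner's density, taken as 0 if there is no real winner. An allowance $b$ buys tasks of total mean at least $\theta_ib-1$ from worker $i$. So on $\mathcal G$, the real algorithm satisfies
$$\sum_iq_iz_i\ge\sum_{\ell=1}^H\sum_{i\in A_\ell}(\theta_ib_\ell-1)+(B-U)\theta_{\rm win}-\theta_1U'-1-B\theta_1\mathbf 1\Big\{\sum_\ell G_\ell>sN\Big\}.$$

Average over $G$ and the lottery. By Jensen's inequality in $G_{H+1}$ and Lemma 3.3, the mean of $\theta_{\rm win}$ is at least $v_H-5h_H$. By Eq. 3, the average of the right side is then at least
$$Bv_H-2sN\sum_{\ell=1}^H(5h_{\ell-1}b_\ell+1)-5Bh_H-O(\eta B\theta_1m/N)-O(1/c_\diamond).$$
Since $4^H=\Theta(\eta B/(sN\Lambda))$, this is at least
$$Bv_H-O(\Gamma)-O(\eta B\theta_1m/N). \tag{6}$$

*Step 3: the value of the sample.* On $\mathcal G$, any deletion of at most $2KH$ workers leaves a set $A\subseteq S\cap\{1,\dots,r\}$ with $|A|\ge(1-2\eta)sr$. Since $\mu\ge sm$,
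$$\theta_1-v_H\le\frac{\sum_{i\in S,\,i\le r}\Delta_i+\mu\theta_1}{(1-2\eta)s(r+m)} .$$
The right side is nonnegative and has expectation at most $(1+O(\eta))\Pi_r$. The same set $A$ gives
$$v_H\ge\theta_r-\frac{\theta_1\mu}{(1-2\eta)sr}\ge\theta_r-(1+O(\eta))\frac{\theta_1m}r .$$

Finally, $m\le1/s\le r\le N$, so $\theta_1m/N$ is at most both $2\Pi_r$ and $\theta_1m/r$. The complement of $\mathcal G$ adds $O(1/c_\diamond)$ to the regret. Substituting into Eq. 6 proves Eqs. 4 and 5. ∎

With the default rate $s=\eta\min\{1,\varepsilon\}$, we have $\Gamma\le c_\diamond^{-1}\sqrt{NB\Lambda}$, the usual non-private rate. The algorithm does not need to know $r$.

## 4 The WPT Bandit Algorithm

WPE relies on stationarity, since it never recalls a dropped worker. We now allow an arbitrary fixed array $(X_{i,t})$, with unit costs and $B$ slots. For a given $r$, the benchmark is
$$\mathrm{OPT}_r=\max_{|M|=r}\frac1r\sum_{i\in M}\sum_{t\le B}X_{i,t}.$$
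We first assume *full feedback*, meaning that the platform sees all QoCs after each slot. We remove this assumption in Theorem 4.3.

### 4.1 The Budget-Feasible Ticket Policy

Each worker has a multiplicative weight, capped at 1 in the spirit of [11]. Recruiting independently in proportion to the weights would let the rivals track the target's weight over time.

Instead, a worker occasionally receives a *ticket* with a random height, which is live while the worker's weight exceeds that height. This is a Poisson version of the shrinking dartboard [9]. Each ticket exposes only its lifetime. We hide the lifetimes among phantom tickets, whose rate is random and is drawn once for the whole run.

Assume $\varepsilon r\ge3$. Let $L=\ln(eN/r)$, and use
$$J=\Big\lfloor\min\Big\{\frac{\varepsilon r}{72\ln(\varepsilon r)},\sqrt{BL}\Big\}\Big\rfloor$$
epochs. If $J=0$ or $L>B$, WPT recruits nobody. Otherwise put
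$$\tau=\lceil B/J\rceil,\qquad\gamma=\frac1{2\tau},\qquad\rho=\frac{\varepsilon}{9J}.$$
Let $\nu_u=\rho\gamma$ for $1\le u<\tau$, and $\nu_\tau=\rho$. Slots after $B$ are padding, with all QoCs equal to 1 and no recruitment.

### 4.2 The Detailed WPT Algorithm

**Algorithm 2: The WPT Algorithm**

1. Set $w_i=1$ for all $i$, and write $W=\sum_iw_i$. Draw $\phi$ from the exponential distribution with mean $3/\varepsilon$.
2. In each of the $J$ epochs, which have $\tau$ slots each:
   - (a) If $W+\mathrm{Lap}(3J/\varepsilon)\le3r/8$, replace every $w_i$ by $\min\{1,2w_i\}$. Call this a *doubling*.
   - (b) Discard all tickets. Give each worker $\mathrm{Poisson}(\rho)$ tickets with independent uniform heights in $[0,1]$.
   - (c) For each $u\le\tau$, create $\mathrm{Poisson}(\phi\nu_u)$ phantom tickets that are live in the first $u$ slots of the epoch.
   - (d) In each slot $t$, pick a uniformly random live ticket and recruit its owner. Stay idle if it is a phantom or if no ticket is live. Then multiply every $w_i$ by $1-\gamma(1-X_{i,t})$.

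### 4.3 Performance Analysis

**Theorem 4.1.** *WPT is budget-feasible and $\varepsilon$-worker-private.*

*Proof:* At most $B$ unit costs are paid, so WPT is feasible.

Fix a target $i$ and a coalition strategy. Call a ticket anonymous if it is a phantom or belongs to $i$. Let $\omega$ list the doubling decisions, the rivals' tickets, the rivals' view, and the number $n_{j,u}$ of anonymous tickets that are live for exactly $u\ge1$ slots in epoch $j$.

Given $\phi$, factor the likelihood of $\omega$ in time order. The factors for the rivals' tickets and for the picks in Step 2(d) are determined by $\omega$. So are the rivals' weights. Since $w_i\in[0,1]$, changing $D_i$ changes the factor for each doubling decision by at most $e^{\varepsilon/(3J)}$, and their product by at most $e^{\varepsilon/3}$. None of these factors involves $\phi$.

The weights of $i$ are determined by $D_i$ and the doubling decisions. Its ticket counts for the different lifetimes $u$ in epoch $j$ are independent Poisson variables, with means $f_{j,u}$. A weight is at most 1 and falls by at most $\gamma$ per slot, so $0\le f_{j,u}\le\nu_u$. The remaining factor, averaged over $\phi$, is
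$$F(f)=\int_0^\infty\frac\varepsilon3e^{-\varepsilon\phi/3}\prod_{j,u}e^{-\phi\nu_u-f_{j,u}}\frac{(\phi\nu_u+f_{j,u})^{n_{j,u}}}{n_{j,u}!}\,d\phi .$$

Let $\sigma=J\sum_u\nu_u\le\frac32J\rho=\varepsilon/6$. Dropping $f$ from the powers gives $F(f)\ge e^{-\sigma}F(0)$. For an upper bound, use
$$\phi\nu_u+f_{j,u}\le(\phi+1)\nu_u,\qquad e^{-\phi\nu_u-f_{j,u}}\le e^{\nu_u}e^{-(\phi+1)\nu_u},$$
and change the variable to $\phi+1$. This gives $F(f)\le e^{\sigma+\varepsilon/3}F(0)$.

The likelihood ratio between two records is therefore at most $e^{\varepsilon/3+2\sigma+\varepsilon/3}\le e^\varepsilon$. ∎

Let $\bar X_t=\sum_iw_iX_{i,t}/W$, using the weights in force in slot $t$.

**Lemma 4.2.** *If every Laplace variable has magnitude at most $r/8$, then $W\ge r/8$ at all times, and*
$$\sum\nolimits_{t\le B}\bar X_t\ge\mathrm{OPT}_r-L/\gamma-\gamma B .$$

*Proof:* A weight shrinks by a factor of at most 2 in an epoch, since $(1-\gamma)^\tau\ge1/2$. We claim that $W\ge r/4$ after Step 2(a). If there is no doubling, this follows from the test. The first epoch has no doubling because $N\ge r$. A later doubling restores every weight to at least its value after the previous Step 2(a). So the claim follows by induction, and $W\ge r/8$ throughout.

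Fix $M$ with $|M|=r$, and let $\Psi=\ln W-\frac1r\sum_{i\in M}\ln w_i$. Initially $\Psi=\ln N$. By the arithmetic-geometric mean inequality, $\Psi\ge\ln r$ always.

At a doubling, $2W\le r$. Put $e_i=(2w_i-1)^+$. Then $\ln W$ rises by at most $\ln2-\sum_ie_i/(2W)$, while each $\ln w_i$ rises by at least $\ln2-e_i$. So $\Psi$ does not increase.

In slot $t$, the bounds $-x-x^2\le\ln(1-x)\le-x$ for $0\le x\le1/2$ show that $\Psi$ rises by at most
$$\gamma\Big(\bar X_t-\frac1r\sum\nolimits_{i\in M}X_{i,t}\Big)+\gamma^2 .$$
Summing over $t\le B$ proves the lemma. ∎

**Theorem 4.3.** *For every array of QoCs, WPT with full feedback satisfies*
$$\mathrm{OPT}_r-\mathrm{Rew}=O\Big(\sqrt{BL}+\frac{BL\ln(\varepsilon r)}{\varepsilon r}\Big),$$
*where $\mathrm{Rew}$ is the expected total QoC received. With bandit feedback, a budget-feasible, $\varepsilon$-worker-private policy achieves the same bound with $\sqrt{BL}$ replaced by $(NL)^{1/3}B^{2/3}$.*

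*Proof:* The bound is trivial if $J=0$ or $L>B$. Otherwise, the hypothesis of Lemma 4.2 fails with probability at most $Je^{-\varepsilon r/(24J)}\le1/(\varepsilon r)$.

Condition on $\phi$ and on Laplace variables that satisfy this hypothesis. The weights are then fixed. In slot $t$, the numbers of live tickets are independent Poisson variables. Their means are $\rho w_i$ for worker $i$ and at most $\frac32\rho\phi$ for the phantoms. If $\xi$ is the sum of these means, then $i$ is recruited with probability $(1-e^{-\xi})\rho w_i/\xi$. The expected reward in slot $t$ is therefore at least
$$\bar X_t-e^{-\rho r/8}-12\phi/r .$$
We have $e^{-\rho r/8}\le1/(\varepsilon r)$ and $\mathbb E[\phi]=3/\varepsilon$. By Lemma 4.2, the regret is $O(BL/J+J+B/(\varepsilon r))$, which proves the first claim.

For bandit feedback we use block probing, as in [12]. We may assume $B\ge NL$, since the bound is trivial otherwise. Divide time into $\lfloor B/b\rfloor$ blocks of length $b=\lceil(N^2B/L)^{1/3}\rceil\ge N$. In each block, probe every worker once, in distinct uniformly random slots. Treat the block as one slot of WPT: give its other slots to WPT's choice, and return the probed QoCs as the feedback.

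The probe times are independent of all records. Conditioning on them, Theorem 4.1 gives privacy. The feedback is an unbiased estimate of the block averages, and it is independent of WPT's coins and of its choice for that block. So the regret is at most $b$ times the full-feedback bound for $\lfloor B/b\rfloor$ slots, plus $NB/b+b$. Substituting $b$ completes the proof. ∎

## 5 Evaluation

Our evaluation is analytical. We compare the algorithms with a lower bound that applies to all policies.

### 5.1 Evaluation Methodology

No lower bound can hold at a single instance, because the policy that always recruits one fixed worker is perfectly private. We therefore use a neighborhood. To *silence* a worker is to set all its QoCs to zero. Let $\mathcal I_k(I)$ be the set of instances obtained from $I$ by silencing at most $k$ workers.

**Theorem 5.1.** *Let $I$ be a stochastic instance with $\theta_1>0$, and let $1\le k<r_*$. Every budget-feasible, $(\varepsilon,\delta)$-worker-private policy has, on some instance in $\mathcal I_k(I)$,*
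$$\mathrm{Reg}\ge B\cdot\frac{\Pi-(m+1)\delta\theta_1}{1+(m+1)/k+e^\varepsilon\Pi/V_*},$$
*where $\theta_1$, $V_*$, $\Pi$ and $r_*$ refer to $I$.*

*Proof:* Let $BR$ be the largest regret over $\mathcal I_k(I)$. We silence workers one at a time, never choosing worker 1. Let $Z_j$ be the first $j$ of them, and let $I_j$ be the resulting instance. Under $I_j$, define
$$x_i^j=\mathbb E[c_iz_i]/B,\qquad u_j=1-\sum\nolimits_{i\notin Z_j}x_i^j .$$
Thus $u_j$ is the expected fraction of the budget that is unspent or goes to silenced workers. For $j<k$, let $y_j$ be the largest $x_i^j$ over $i\notin Z_j\cup\{1\}$, and silence a worker attaining it next.

The variable $1-\sum_{i\notin Z_{j+1}}c_iz_i/B$ lies in $[0,1]$ by feasibility. It is a function of the view of the newly silenced worker's rivals. Privacy therefore gives $u_j+y_j\le e^\varepsilon u_{j+1}+\delta$. Since $me^\varepsilon=m+1$, this is
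$$my_j-u_j\le(m+1)(u_{j+1}-u_j)+m\delta. \tag{7}$$

Every instance in $\mathcal I_k(I)$ retains a contender, so its best density is at least $V_*$. Its wasted fraction is therefore at most $R/V_*$. In particular, $u_k\le R/V_*$. Applying the privacy argument to the silencing of worker 1 in $I_j$ also gives
$$x_1^j\le e^\varepsilon R/V_*+\delta\qquad(j<k). \tag{8}$$

Worker 1 is still present in $I_j$. Using Eq. 1,
$$\theta_1-R\le\sum\nolimits_{i\notin Z_j}\theta_ix_i^j\le V_*(1-u_j)+\Pi x_1^j+mV_*y_j .$$
Subtract $V_*$ and apply Eqs. 7 and 8:
$$\Pi-R\le(m+1)V_*(u_{j+1}-u_j)+e^\varepsilon\Pi R/V_*+(m+1)\delta\theta_1 .$$
Now average over $j=0,\dots,k-1$. The first term on the right telescopes to at most $(m+1)R/k$. Solving for $R$ proves the theorem. ∎

### 5.2 Evaluation Results

**Corollary 5.2 (Exact Price).** *Fix $\varepsilon$ and $c_\diamond$. Consider a sequence of instances $I$ and budgets with $\theta_1$ bounded away from 0, $\Lambda^4\Pi\to0$ and $N\Lambda=o(B\Pi^2)$. Let $k\to\infty$ with $k=o(r_*)$, and let $0\le\delta=o(\Pi)$. Over all budget-feasible, $(\varepsilon,\delta)$-worker-private policies,*
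$$\inf_{\text{policy}}\ \max_{\mathcal I_k(I)}\ \mathrm{Reg}=(1+o(1))\,B\Pi .$$
*WPE attains this with $\delta=0$ and without knowledge of $I$.*

*Proof:* The lower bound is Theorem 5.1. For the upper bound, take $\eta=\min\{1/4,\Lambda^{-1/3}\}$ and $s=\eta\min\{1,\varepsilon\}$. Since $\Pi\ge m\theta_1/(N+m)$, we have $N\to\infty$, and so $\eta\to0$.

Let $r=r_*-k$. Because $r_*\ge mV_*/\Pi$, the condition of Theorem 3.4 eventually holds. Each instance in $\mathcal I_k(I)$ retains at least $r$ contenders, so its own $\Pi_r$ is at most $\Pi(r_*+m)/(r+m)=(1+o(1))\Pi$. Finally, $\Gamma=o(B\Pi)$. ∎

For example, take unit costs and evenly spread qualities $q_i=1-(i-1)/N$. Then $\Pi\sim\sqrt{2m/N}$. If $B$ is polynomial in $N$ and $B/(N^2\log N)\to\infty$, the optimal regret in the sense of Corollary 5.2 is
$$(1+o(1))\,B\sqrt{\frac{2}{(e^\varepsilon-1)N}} .$$

**Corollary 5.3 (Minimax Rate).** *Let costs be 1, $\varepsilon\le1$ and $1/\varepsilon\le r\le N/2$. Over budget-feasible, $\varepsilon$-worker-private policies and stochastic instances, the minimax value of $B\theta_r-\mathrm{Rew}$ is*
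$$\tilde\Theta\big(\min\{B,\ \sqrt{NB/r}+B/(\varepsilon r)\}\big),$$
*where $\tilde\Theta$ hides powers of $\Lambda$.*

*Proof:* For the upper bound, apply Eq. 5 with $\eta=1/4$ and $s=34\Lambda^3/(\eta^2r)$. If this $s$ exceeds $\eta\varepsilon$, then $\varepsilon r=O(\Lambda^3)$ and the trivial bound $B$ suffices.

For the privacy term of the lower bound, apply Theorem 5.1 with $k=r$ to an instance with $2r$ perfect workers and $N-2r$ useless ones. Each neighbor retains $r$ perfect workers, so its $r$-th best density is its best density. Since $1/(2\varepsilon)\le m\le r$, the bound is at least $Bm/(12r)\ge B/(24\varepsilon r)$.

For the learning term, form $n=\lfloor N/r\rfloor$ groups of $r$ identical workers and make the other workers useless. A recruitment policy then simulates an $n$-armed bandit policy. For $n\ge2$, every such policy has regret $\Omega(\min\{B,\sqrt{nB}\})$ on some Bernoulli instance [13]. ∎

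The instances used for the privacy term have constant QoCs, and the proof of Theorem 5.1 does not use the feedback model. Hence the privacy term of Theorem 4.3 is also optimal up to logarithms in this range.

## 6 Related Works

Private stochastic bandits were studied in [14], [15], and the optimal order of regret was reached in [16]. The closest model to ours is that of [1], which added costs and a budget and identified rival workers as the adversary. Jointly private bandits are studied in [17], [18], and private learning from experts in [10], which also uses the shrinking dartboard. All of these protect the data of one round. Guo et al. [19] showed that arm means can be estimated from the actions of standard bandit algorithms. Subsampling arms to compete with a top fraction is a known non-private technique [24].

Jointly private allocation protects a whole agent [20], [21], [22]. There the values are given to the algorithm, each agent needs a small part of the supply, and the capacity constraints hold with high probability. Jacobsen and Kohli [23] add a cost for observing values, without repeated noisy feedback. In our problem the values are learned by spending the budget, one worker may receive almost all of it, and the budget always holds. To our knowledge, no earlier work gives matching regret bounds for hiding a whole arm from the other arms.

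Several of our ingredients are known. Dummy requests are used by the private resource allocators of [4], [5], and amplification of privacy by sampling goes back to [6]. The ratio defining $V^\mu$ is the objective of multinomial-logit assortment optimization [25]. The new steps are the use of phantoms to conceal an entire adaptive learning process, the mixed-Poisson argument of Theorem 4.1, and the telescoping argument of Theorem 5.1.

## 7 Discussion

The sharp result needs polylogarithmically many contenders. With fewer, the price $\Pi$ is at least an inverse-polylogarithmic fraction of $\theta_1$. Theorems 3.2, 3.4 and 5.1 remain valid there, but the bounds need not match.

For arbitrary QoC sequences, WPT needs $r$ as an input and assumes equal costs. With bandit feedback, its privacy term is nearly optimal, but its learning term is of order $B^{2/3}$. We do not know whether order $\sqrt B$ can be achieved at the same privacy cost.

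All results assume a trusted platform that notifies workers individually. We take the costs as given and do not address incentives to misreport them.

## 8 Conclusion

A platform can hide a worker's entire record from all its rivals and still learn whom to recruit, with pure differential privacy and a hard budget. To first order, the best it can earn per unit of budget is the average density of its top workers, diluted by $1/(e^\varepsilon-1)$ blanks. WPE attains this value without knowing the qualities. When qualities vary arbitrarily, WPT pays the same privacy cost against the top $r$ workers, up to logarithms.

## References

[1] H. Zhao, M. Xiao, J. Wu, Y. Xu, H. Huang, and S. Zhang, "Differentially private unknown worker recruitment for mobile crowdsensing using multi-armed bandits," *IEEE TMC*, DOI 10.1109/TMC.2020.2990221.

[2] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *ITCS*, 2014.

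[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[4] S. Angel, S. Kannan, and Z. Ratliff, "Private resource allocators and their applications," in *IEEE S&P*, 2020.

[5] J. Q. Chen, T. Wang, Z. Zhang, Y. Zhang, S. Jha, and Z. Li, "Differentially private resource allocation," in *ACSAC*, 2023.

[6] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[7] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," in *ACM CCS*, 2022.

[8] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[9] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *COLT*, 2010.

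[10] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private online prediction from experts: Separations and faster rates," in *COLT*, 2023.

[11] M. K. Warmuth and D. Kuzmin, "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension," *JMLR*, 2008.

[12] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *STOC*, 2004.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[14] N. Mishra and A. Thakurta, "(Nearly) optimal differentially private stochastic multi-arm bandits," in *UAI*, 2015.

[15] A. C. Y. Tossou and C. Dimitrakakis, "Algorithms for differentially private multi-armed bandits," in *AAAI*, 2016.

[16] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on optimal private stopping rule," in *ICML*, 2019.

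[17] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *NeurIPS*, 2018.

[18] "The price of joint differential privacy in bandits," arXiv:2612.44592.

[19] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady, "Learning from an exploring demonstrator: Optimal reward estimation for bandits," arXiv:2106.14866.

[20] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," *SIAM J. Comput.*, 2016.

[21] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," in *SODA*, 2018.

[22] J. Yang, X. Zhou, M. Mushsharat, and S. Ren, "Online allocation with differential privacy," arXiv:2611.17554.

[23] B. Jacobsen and N. Kohli, "Privacy, prediction, and allocation," arXiv:2604.15596.

[24] Y. Zhu and R. Nowak, "On regret with multiple best arms," in *NeurIPS*, 2020.

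[25] K. Talluri and G. van Ryzin, "Revenue management under a general discrete choice model of consumer behavior," *Management Science*, 2004.
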